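# Fixed-Time Robustness of Neural ODEs: A Short Proof with a Sharp Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ODEs that satisfy a fixed-time stability (FxTS) Lyapunov condition are robust to input perturbations. Luo, Zou, Li and Huang derived this guarantee for FxTS-Net from a comparison equation, whose passage time they estimate by three partial-fraction integrations. We give a short, self-contained proof that avoids this estimate. When the exponent parameter satisfies $\mu\ge2$, the perturbation can only slow the unperturbed motion by a constant factor, and the concavity of the arctangent shows that the finite initial state makes up for the delay. The unperturbed settling-time bound therefore remains valid. It is sharp, and it is smaller than the earlier bounds. The remaining values of $\mu$ take one line. We also show by example that two exponents in the printed theorem have to be corrected.

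## 1. Introduction

Neural ODEs compute a prediction by integrating a learned vector field [1]. Lyapunov conditions imposed during training can drive the hidden state towards a correct prediction [2]. Since the output is read at a prescribed time, one wants this to happen by that time, even when the input is perturbed.

Luo et al. [3] introduced FxTS-Net for this purpose and gave two guarantees. The first says that zero FxTS-Loss implies convergence in fixed time. The second, which carries the mathematical work, says that a perturbed trajectory enters an explicit neighborhood of the target by an explicit time [3, Theorem 3.2].

However, the proof of the second guarantee is a long computation. It replaces the perturbation by a constant and passes to a scalar comparison equation. It then bounds the resulting integral in three ranges of $\mu$ and evaluates each bound by partial fractions.

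In this work, we prove a stronger statement that has a simpler formula and a shorter proof. The contributions are as follows:

- We show that, for $\mu\ge2$, the perturbed trajectory obeys the time bound of the *unperturbed* equation (Proposition 3.1). This bound is a single arctangent and cannot be improved.
- We deduce the robustness theorem for all $\mu\ge1$, with exactly the times given in [3] (Theorem 3.2). Their two long formulas appear only in a final check that they exceed ours.
- We correct two exponents in the printed statement, which is false without these changes (Section 4). The corrected form is the one that the argument in [3] establishes.

The proofs use only elementary calculus and quote no stability lemma or comparison principle.

## 2. Background and Related Work

### 2.1. Data-Controlled Neural ODEs

**Neural ODEs.** For an input-label pair $(x,y)$, the model of [2, 3] is
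$$
\dot h_x(t)=f\big(t,\phi(x),h_x(t)\big),\qquad \hat y_x(t)=\psi(h_x(t)),\qquad t\in J. \tag{1}
$$
Here $f$ is continuous, trajectories lie in a state space $H\subset\mathbb R^{d_h}$, and the network parameters are suppressed. In [3], $J=[0,1]$. Our robustness results hold for any time interval $J$ starting at $0$ and any initial state in $H$.

The target is a state $h^*$ with $\psi(h^*)=y$. The Lyapunov function of FxTS-Net is
$$
V(h)=\tfrac12\|h-h^*\|^2,\qquad\text{so that}\qquad \|\nabla V\|=\sqrt{2V}. \tag{2}
$$

**Model Assumption.** We use the same four positive constants as the proof in [3].

**Assumption 2.1.** *The maps $\phi$ and $\psi$ have Lipschitz constants $L_\phi$ and $L_\psi$. The map $f$ is $L_f$-Lipschitz in its second argument, and $\|\nabla V\|\le L_V$ on $H$.*

### 2.2. The Fixed-Time Lyapunov Condition

For $\alpha_1,\alpha_2>0$ and $\mu\ge1$, put
$$
g(V)=\alpha_1V^{1+1/\mu}+\alpha_2V^{1-1/\mu}.
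$$

**Definition 2.1 (FxTS Condition).** *The pair $(x,y)$ satisfies the FxTS condition if*
$$
\nabla V(h)\cdot f(t,\phi(x),h)\le-g(V(h))\qquad\text{for } t\in J,\ h\in H\setminus\{h^*\}. \tag{3}
$$

This is the standing hypothesis of the robustness analysis in [3, Section 3.3 and Appendix A.3]. Both there and here, it is needed only at the points visited by the perturbed trajectory.

### 2.3. Estimating Settling Times

Polyakov [4] gave Lyapunov conditions for fixed-time stability. For the exponents $1\pm1/\mu$, Parsegov et al. [5] obtained the settling time $\mu\pi/(2\sqrt{\alpha_1\alpha_2})$. The variable $V^{1/\mu}$ and the arctangent are standard in this setting. Treating a settling time as a Lyapunov function goes back at least to Bhat and Bernstein [6].

Black et al. [7] studied the perturbed inequality $\dot V\le-g(V)+\delta$ by estimating its passage-time integral. Luo et al. [3] refined this approach, and theirs is the only earlier proof of Theorem 3.2 that we know.

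Another classical method absorbs the perturbation into a fraction of the decay term, at the price of a slower rate [8, Section 9.2]. We use this device. The step that appears to be new is that, for a suitable fraction, the slower rate costs nothing in the final time bound.

## 3. Fixed-Time Stability and Robustness Guarantees

Section 3.1 treats unperturbed inputs and Section 3.2 treats perturbed inputs. The two theorems carry the same numbers as in [3].

### 3.1. Stability under Zero FxTS-Loss

Take $J=[0,1]$ and $\mu>1$. For a data distribution $D$, the FxTS-Loss of [3] is $\mathbb E_{(x,y)\sim D}\int_0^1\mathcal V(t)\,dt$, where
$$
\mathcal V(t)=\max\Big\{0,\ \tfrac{d}{dt}V(h_x(t))+g\big(V(h_x(t))\big)\Big\}.
$$

**Theorem 3.1.** *If the FxTS-Loss is zero, then for almost every $(x,y)$:*

1. *$\mathcal V(t)=0$ for all $t\in J$.*
2. *$h_x(t)=h^*$ for all $t\in J$ with $t\ge\mu\pi/(2\sqrt{\alpha_1\alpha_2})$.*

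The argument is classical and is included in Appendix A.1 for completeness.

### 3.2. Robustness to Input Perturbations

Let $\tilde x$ be a perturbed input, and let $\rho,v>0$ satisfy
$$
\|x-\tilde x\|\le\rho,\qquad g(v^\mu)=\alpha_1v^{\mu+1}+\alpha_2v^{\mu-1}=L\rho,\qquad L=L_VL_fL_\phi. \tag{4}
$$
Put $\lambda=\alpha_1v/\mu$ and $\beta=\alpha_2/(\alpha_1v^2)$, and define
$$
T_1(\gamma)=\frac1{2\lambda}\ln\frac{\gamma+1}{\gamma-1}\quad(\gamma>1),\qquad
T_*(\gamma)=\frac1{\lambda\sqrt\beta}\arctan\frac{\sqrt\beta}{\gamma}\quad(\gamma\ge1).
$$
Both functions are positive and decreasing, with
$$
-\lambda T_1'(\gamma)=\frac1{\gamma^2-1},\qquad -\lambda T_*'(\gamma)=\frac1{\gamma^2+\beta}. \tag{5}
$$
The number $T_*(\gamma)$ is the time in which the unperturbed equation $\dot V=-g(V)$ descends from $+\infty$ to $(\gamma v)^\mu$.

The following estimate, proved in Appendix A.2, replaces the integral estimates of [3].

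**Proposition 3.1.** *Suppose that Assumption 2.1, (3) and (4) hold, and let $t\in J$. Then $V(h_{\tilde x}(t))\le(\gamma v)^\mu$ in each of the following cases:*

1. *$\mu\ge1$, $\gamma>1$ and $t\ge T_1(\gamma)$.*
2. *$\mu\ge2$, $\gamma\ge1$ and $t\ge T_*(\gamma)$.*

The idea behind the second case is this. Suppose that the trajectory starts at the level $(z_0v)^\mu$. The perturbation then removes at most a fraction $1/z_0$ of its speed. But starting at that level, rather than at infinity, saves at least a fraction $1/z_0$ of the journey.

We can now state the robustness theorem. Its times are those of [3], rewritten in terms of $\lambda$, $\beta$ and $\operatorname{arccot}=\pi/2-\arctan$.

**Theorem 3.2.** *Suppose that Assumption 2.1, (3) and (4) hold, and let $\gamma>1$. For all $t\in J$ with $t\ge T$,*
$$
V(h_{\tilde x}(t))\le(\gamma v)^\mu\qquad\text{and}\qquad\|\hat y_{\tilde x}(t)-y\|\le L_\psi\sqrt{2(\gamma v)^\mu}, \tag{6}
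$$
*where $T$ is given as follows.*

1. *For $1\le\mu\le2$, $T=T_1(\gamma)$.*
2. *For $2\le\mu\le3$,*
$$
T=T_2(\gamma):=\frac1{2\lambda(3+\beta)}\left[\ln\frac{\gamma^2+\gamma+1+\beta}{(\gamma-1)^2}+\frac{6+4\beta}{\sqrt{3+4\beta}}\operatorname{arccot}\frac{2\gamma+1}{\sqrt{3+4\beta}}\right].
$$
3. *For $\mu\ge3$,*
$$
T=T_3(\gamma):=\frac1{\lambda(2+\beta)}\left[\frac12\ln\frac{\gamma+1}{\gamma-1}+\sqrt{1+\beta}\,\operatorname{arccot}\frac{\gamma}{\sqrt{1+\beta}}\right].
$$

*For every $\mu\ge2$, one may instead take the strictly smaller time $T=T_*(\gamma)$.*

The proof is in Appendix A.3. The statement differs from the printed one in two exponents, and Section 4.3 shows that both changes are necessary.

- **Output radius.** The proof in [3] reaches the level bound in (6), but then records the output radius as $L_\psi(\gamma v)^\mu$, omitting a square root. That radius follows from (6) when $(\gamma v)^\mu\ge2$, and is false in general.
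- **Perturbation size.** The printed hypothesis is $\|x-\tilde x\|^2\le\rho$, whereas the proof uses $\|x-\tilde x\|\le\rho$. Under the printed hypothesis, Theorem 3.2 applies with $\sqrt\rho$ in place of $\rho$, and also with $\rho$ itself when $\rho\ge1$.

The times $T_1,T_2,T_3$ all diverge as $\gamma\downarrow1$, while $T_*(1)<\mu\pi/(2\sqrt{\alpha_1\alpha_2})$. Thus, for $\mu\ge2$, the perturbed trajectory lies in $\{V\le v^\mu\}$ from the design time of Theorem 3.1 onwards.

## 4. Examples

This section is not needed for the proofs. It answers two questions:

- Can the time $T_*$ be lowered?
- Are the two corrections necessary?

### 4.1. Setting

Let $\mu\ge2$ and $R,K>0$. Take $H=[0,R]$, initial state $0$, $x=0$ and $y=h^*=R$, and set
$$
\phi(x)=Kx,\qquad\psi(h)=h,\qquad f(t,x_c,h)=G(R-h)+x_c,\qquad G(r)=\frac{g(r^2/2)}{r},
$$
with $G$ extended continuously to $r=0$. Then (3) holds with equality, and we may take $L_V=R$, $L_\phi=K$ and $L_\psi=1$. Given $v>0$, put $\rho=g(v^\mu)/L$.

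### 4.2. Sharpness of the Settling Time

Take $\tilde x=x$, so that $\dot V=-g(V)$ until the target is reached. Write $R^2/2=(z_0v)^\mu$ with $z_0>\gamma$. By (A.1) below, the level $(\gamma v)^\mu$ is first reached at time $T_*(\gamma)-T_*(z_0)$. This tends to $T_*(\gamma)$ as $R\to\infty$. Hence no smaller function of $\alpha_1,\alpha_2,\mu,v,\gamma$ can replace $T_*$.

### 4.3. Necessity of the Corrections

Take $J=[0,1]$ and
$$
\mu=2,\quad\alpha_1=20,\quad\alpha_2=0.2,\quad v=0.1,\quad\gamma=2,\quad R=\tfrac{\sqrt2}{10}\cot0.4 .
$$
Then $G(r)=(10r^2+0.2)/\sqrt2$, so $f$ is also Lipschitz in $h\in H$. Moreover $\lambda=\beta=1$, $T_1(2)\approx0.55$, $T_2(2)\approx0.49$ and $(\gamma v)^\mu=0.04$.

**Output radius.** Let $\tilde x=x$. The FxTS-Loss is zero, and the output error is $\frac{\sqrt2}{10}\cot(t+0.4)$. At $t=0.6$ this exceeds $0.09$, whereas the printed radius is $0.04$.

**Perturbation size.** Let $\tilde x=-G(R)/K$. Then $|x-\tilde x|^2$ is proportional to $K^{-2}$ and $\rho$ to $K^{-1}$, so $|x-\tilde x|^2\le\rho$ for large $K$. However, $h_{\tilde x}\equiv0$, so $V\equiv R^2/2>0.05$. Under the squared hypothesis, even the level bound fails.

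## 5. Conclusion

The robustness guarantee of FxTS-Net follows from one differential inequality and the concavity of the arctangent. For $\mu\ge2$, the perturbation determines the level that is guaranteed, but adds nothing to the worst-case time needed to reach it. As in [3], the guarantee requires the FxTS condition at the states visited by the perturbed trajectory. Certifying that condition for a trained network is a separate problem.

## Appendix A. Theoretical Proofs

### A.1. Proof of Theorem 3.1

A nonnegative random variable with mean zero vanishes almost surely, and a nonnegative continuous function with integral zero vanishes identically. This gives the first claim, so $\dot V\le-g(V)$ along $h_x$.

If $h_x(t)\ne h^*$, then $V>0$ on $[0,t]$, because $V$ is nonincreasing. On that interval,
$$
\frac{d}{ds}\arctan\Big(\sqrt{\alpha_2/\alpha_1}\;V^{-1/\mu}\Big)=\frac{\sqrt{\alpha_1\alpha_2}}{\mu}\cdot\frac{-\dot V}{g(V)}\ge\frac{\sqrt{\alpha_1\alpha_2}}{\mu}. \tag{A.1}
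$$
The arctangent lies in $(0,\pi/2)$, so $t<\mu\pi/(2\sqrt{\alpha_1\alpha_2})$. ∎

### A.2. Proof of Proposition 3.1

Write $V(s)=V(h_{\tilde x}(s))$. Replacing $x$ by $\tilde x$ changes the vector field by at most $L_fL_\phi\rho=g(v^\mu)/L_V$. Hence (2) and (3) give, wherever $V>0$,
$$
\dot V\le-g(V)+g(v^\mu)\,\frac{\sqrt{2V}}{L_V}. \tag{A.2}
$$
Since $\sqrt{2V}\le L_V$ and $g$ is increasing, $V$ decreases wherever it exceeds $v^\mu$.

Suppose that $V(t)>(\gamma v)^\mu$. We show that $t<T_1(\gamma)$ in case 1 and $t<T_*(\gamma)$ in case 2. Write $V=(vz)^\mu$ and $z_0=z(0)$. As $z$ decreases wherever it exceeds $1$, we have
$$
z_0\ge z(s)>\gamma\ge1\qquad(0\le s\le t).
$$
Divide (A.2) by $\alpha_1v^{\mu+1}z^{\mu-1}$ and use $L_V\ge\sqrt{2V(0)}$. On $[0,t]$ this gives
$$
\dot z/\lambda\le-(z^2+\beta)+(1+\beta)\,\varepsilon,\qquad\varepsilon:=z^{1-\mu}\,(z/z_0)^{\mu/2}. \tag{A.3}
$$

**Case 1.** Since $\varepsilon\le1$, we have $\dot z\le-\lambda(z^2-1)$. By (5), $\frac d{ds}T_1(z)\ge1$, and so $t\le T_1(z(t))<T_1(\gamma)$.

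**Case 2.** Since $\mu\ge2$, we have $\varepsilon\le z^{-1}(z/z_0)=1/z_0$. Together with $1+\beta\le z^2+\beta$, this gives
$$
\dot z\le-\lambda\Big(1-\frac1{z_0}\Big)(z^2+\beta).
$$
By (5), $\frac d{ds}T_*(z)\ge1-1/z_0$. The arctangent is concave on $[0,\infty)$ and vanishes at $0$, so $T_*(z_0)\ge T_*(1)/z_0\ge T_*(\gamma)/z_0$. Therefore
$$
T_*(\gamma)>T_*(z(t))\ge\frac1{z_0}\,T_*(\gamma)+\Big(1-\frac1{z_0}\Big)\,t .
$$
Since $z_0>1$, it follows that $t<T_*(\gamma)$. ∎

### A.3. Proof of Theorem 3.2

The second bound in (6) follows from the first, because $\|\psi(h)-\psi(h^*)\|\le L_\psi\sqrt{2V(h)}$. Proposition 3.1 gives the first bound with $T=T_1$, and with $T=T_*$ when $\mu\ge2$.

It remains to check that the times of [3] exceed $T_*$. Differentiation gives
$$
-\lambda T_2'=\frac1{3+\beta}\left[\frac1{\gamma-1}+\frac{1+\beta-\gamma}{\gamma^2+\gamma+1+\beta}\right],\qquad
-\lambda T_3'=\frac1{2+\beta}\left[\frac1{\gamma^2-1}+\frac{1+\beta}{\gamma^2+1+\beta}\right].
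$$
Adding the fractions and recalling (5), we obtain, for $n=1,2,3$ and $\gamma>1$,
$$
-\lambda T_n'=\frac1{\gamma^2+\beta-(1+\beta)\gamma^{1-n}}>\frac1{\gamma^2+\beta}=-\lambda T_*'. \tag{A.4}
$$
All these times tend to $0$ as $\gamma\to\infty$, so $T_n>T_*$. ∎

**Remark.** The same lines recover the auxiliary estimate [3, Proposition 3.1], where only $\dot V\le-g(V)+g(v^\mu)$ is known and $V$ need not be quadratic. In that setting (A.3) holds with $\varepsilon=z^{1-\mu}$. For $n\in\{1,2,3\}$ with $n\le\mu$, bound this by $z^{1-n}$, as is done in [3]. The equality in (A.4) then gives $\frac d{ds}T_n(z)\ge1$. So the passage from $z_0$ to $\gamma$ takes time at most $T_n(\gamma)-T_n(z_0)$, which is the bound stated there.
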